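# Linear-Size, One-to-One Translations for Single-Shot Epistemic Logic Program Solving

Claude

*Autonomous unpublished manuscript*

## Abstract

Epistemic logic programs (ELPs) add to Answer Set Programming (ASP) a negation that inspects all answer sets at once. Bichler, Morak and Woltran showed that one ASP solver call decides whether a ground ELP has a candidate world view. They translate an ELP of size $n$ with $e$ epistemic literals, in time $O(e\cdot n)$, into a non-ground program of arity three.

We give a translation that runs in time $O(n)$, uses only predicates of arity at most one besides a fixed inequality relation, and has exactly one answer set per candidate world view. A ground variant has size $O(em+2^wn+n\log n)$, where $m$ is the number of atoms and $w$ is the width of a given tree decomposition of the components with head cycles. We also capture the subset-maximal world views, one-to-one and with arity two. This takes size $O(n)$ with a single aggregate over fixed facts, and size $O(2^wn)$ without aggregates.

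Unless the polynomial hierarchy collapses, polynomial-time translations into function-free programs without built-ins or aggregates can neither reach arity one nor capture the subset-maximal world views with bounded arity.

## 1 Introduction

Epistemic logic programs (ELPs) go back to Gelfond (1991). They extend Answer Set Programming (ASP) by rule bodies that refer to a whole collection of answer sets. We follow the semantics of Shen and Eiter (2016), in which $\mathbf{not}\,\ell$ holds if the literal $\ell$ fails in some member of the collection. A collection that reproduces itself under the program is a *candidate world view*. It is a *world view* if its set of true epistemic literals is subset-maximal among the candidates. Deciding existence is $\Sigma^P_3$-complete, and reasoning over world views reaches $\Sigma^P_4$ (Shen and Eiter 2016).

**Example 1.** The rule $\mathit{inspect}\gets\mathbf{not}\,\mathit{safe}$ orders an inspection in every scenario as soon as one scenario is unsafe.

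Most ELP solvers call an ASP solver repeatedly. Bichler et al. (2020) proved that one call suffices. From a ground ELP of size $n$ with $e$ epistemic literals they build, in time $O(e\cdot n)$, a non-ground program of arity three that is consistent iff the ELP has a candidate world view. That program repeats a long minimality test for every epistemic literal. Rule decomposition therefore bounds its grounding by $2^{O(k)}\cdot e\cdot n$, where $k$ is the treewidth of the ELP. Its answer sets record arbitrary witnesses, so one candidate world view can be represented exponentially often. Subset-maximality is left as future work.

**Contributions.** Our input is always a ground ELP with $m$ atoms, $e$ epistemic literals and size $n$.

- We give a translation that runs in time $O(n)$ and whose answer sets are in bijection with the candidate world views. All predicates have arity at most one, except for inequality on five constants. Only one rule has more than one variable (Theorems 6 and 7).

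- After rule decomposition, this program has ground size $O(em)+2^{O(k)}n$, so the exponential term is no longer multiplied by $e$. A direct ground translation, again bijective, has size $O(em+2^wn+n\log n)$ (Theorem 10). Here $w$ is the width of a given tree decomposition of the components that contain head cycles. The least such width is at most $k$, and it is zero for all head-cycle-free ELPs.

- We extend single-shot solving to the subset-maximal world views. The translation is bijective and has arity two. Its size is $O(n)$ if one aggregate over fixed facts is allowed, and $O(2^wn)$ otherwise (Theorem 11).

- Unless the polynomial hierarchy collapses, a polynomial-time translation can dispense neither with the binary relation in the first result nor, at bounded arity, with the aggregate in the third (Theorem 13). We also give a conditional obstacle to improving the terms $em$ and $2^w$ (Theorem 14).

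Two ideas underlie these results. First, every epistemic literal is assigned its *least* witness. Existence, non-existence and uniqueness of witnesses then become instances of one test. Second, the literal to be tested is chosen universally, so that one copy of the test serves all literals.

Section 2 fixes notation. Section 3 presents the translation, its grounding and related work. Section 4 treats subset-maximality, Section 5 proves the lower bounds, and Section 6 concludes.

## 2 Preliminaries

**Answer Set Programming.** A ground rule $r$ has a disjunction of atoms $H(r)$ as its head, and a conjunction of literals $a$ or $\neg a$ as its body. The reduct $P^M$ of a ground program $P$ drops the rules that contain some $\neg a$ with $a\in M$, and deletes all other negative literals. The set $M$ is an *answer set*, written $M\in AS(P)$, if it is a minimal model of $P^M$. A rule is *definite* if it has one head atom and no negation. We write $\mathit{lm}(P)$ for the least model of a set of definite rules.

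A non-ground program stands for the set of its ground instances. It is *plain* if it is safe and has no function symbols, built-ins or aggregates. Consistency of plain programs of bounded arity is in $\Sigma^P_3$ (Eiter et al. 2007). Size counts symbol occurrences, and time refers to a RAM with logarithmic word size.

**Epistemic Logic Programs.** An *epistemic literal* has the form $\mathbf{not}\,\ell$ for a literal $\ell$. An ELP $\Pi=(\mathcal A,\mathcal R)$ is a ground program whose bodies may also contain epistemic literals and their default negations. Let $\mathcal A=\{a_1,\dots,a_m\}$ with $1\le m\le n$, and let $E$ be the set of the $e$ epistemic literals of $\Pi$.

A *guess* is a set $\Phi\subseteq E$. The rule $r^\Phi$ results from $r$ by replacing $\mathbf{not}\,\ell$ with $\top$ if $\mathbf{not}\,\ell\in\Phi$, and with $\neg\ell$ otherwise. Double negations cancel, as in Bichler et al. (2020). The program $\Pi^\Phi$ consists of the rules $r^\Phi$, where a body containing $\neg\top$ is false. Let $B^+_\Phi(r)$ be the set of unnegated body atoms of $r^\Phi$. It is contained in $B^+(r):=B^+_\emptyset(r)$.

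We call the elements of $\mathcal C=E\cup\{\star\}$ *contexts*, and we put $\Phi^\star=\Phi\cup\{\star\}$. A set $M\subseteq\mathcal A$ *hits* $\mathbf{not}\,\ell$ if $\ell$ is false in $M$. Every set hits $\star$.

**Definition.** A guess $\Phi$ is *valid* if, for every $c\in\mathcal C$,
$$c\in\Phi^\star\iff\text{some }M\in AS(\Pi^\Phi)\text{ hits }c.$$
In this case $AS(\Pi^\Phi)$ is a *candidate world view*. It is a *world view* if no valid guess properly contains $\Phi$.

The context $\star$ expresses the usual requirement $AS(\Pi^\Phi)\ne\emptyset$. A candidate world view determines its guess, so we may identify the two. An ELP is *consistent* if it has a valid guess.

**Example 2.** Let $\Pi$ consist of $a_1\vee a_2$ and $a_3\gets\xi$, where $\xi=\mathbf{not}\,\neg a_3$. Both guesses are valid. The guess $\emptyset$ yields $\{\{a_1\},\{a_2\}\}$, and $\{\xi\}$ yields $\{\{a_1,a_3\},\{a_2,a_3\}\}$. Only the latter is a world view.

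**Tree Decompositions.** A tree decomposition of a graph assigns sets of vertices, called bags, to the nodes of a tree. Every edge must lie in a bag, and the bags containing any given vertex must form a nonempty subtree. The width is the largest bag size minus one, and the treewidth is the least possible width. We give the empty graph treewidth zero. Every clique lies in a bag. Decompositions given as input are assumed to have $O(n)$ nodes.

The *primal graph* of an ELP joins atoms that share a rule, and that of a CNF joins variables that share a clause. The *rule graph* of a non-ground rule joins variables that share an atom.

**Circuits.** Circuits consist of inputs, constants and binary NAND gates, all of which we call *signals*. Sets are passed to circuits as characteristic vectors. We use two conditions:
$$\mathit{red}(\Phi,X,Y):\ Y\text{ is a model of }(\Pi^\Phi)^X,\qquad \mathit{less}(\Phi,X,Y):\ Y\subsetneq X\text{ and }\mathit{red}(\Phi,X,Y).$$
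Both have circuits of size $O(n)$, since each element of a rule needs only constantly many gates. A set $X$ is a model of $\Pi^\Phi$ iff $\mathit{red}(\Phi,X,X)$ holds. It is an answer set iff, moreover, no $Y$ satisfies $\mathit{less}(\Phi,X,Y)$.

**Saturation.** We need the technique of Eiter and Gottlob (1995) in a form that counts answer sets. Let $P_\exists$ and $P_\forall$ be sets of ground disjunctive facts. No two of these facts share an atom, and none contains the atom $\mathit{sat}$. A *choice* for such a set consists of exactly one atom from each of its facts. Let $P_d$ be a set of ground definite rules whose heads do not occur in $P_\exists$, and let $U$ be the set of atoms of $P_\forall$. Put
$$P=P_\exists\cup P_\forall\cup P_d\cup\{u\gets\mathit{sat}\mid u\in U\}\cup\{\bot\gets\neg\mathit{sat}\}.$$

**Lemma 3.** Restriction to the atoms of $P_\exists$ is a bijection from $AS(P)$ onto those choices $I$ for $P_\exists$ that satisfy $\mathit{sat}\in\mathit{lm}(P_d\cup I\cup\sigma)$ for every choice $\sigma$ for $P_\forall$.

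*Proof.* Let $P^+$ be $P$ without its last rule. The answer sets of $P$ are the minimal models of $P^+$ that contain $\mathit{sat}$. For each choice $I$, the set $J_I=\mathit{lm}(P_d\cup I\cup U\cup\{\mathit{sat}\})$ is a model of $P^+$ whose restriction is $I$.

Let $J$ be an answer set. It contains $\mathit{sat}$, all of $U$ and some choice $I$. Hence $J\supseteq J_I$, and $J=J_I$ by minimality. If some $\mathit{lm}(P_d\cup I\cup\sigma)$ lacked $\mathit{sat}$, it would be a smaller model of $P^+$.

Conversely, let $I$ satisfy the condition, and let $J\subseteq J_I$ be a model of $P^+$. Then $J$ contains $I$ and some $\sigma$. It therefore contains $\mathit{sat}$, then $U$, and then $J_I$. ∎

## 3 Single-Shot Solving in Linear Size

### 3.1 Reducing ELPs to Monadic ASP Programs

We first restate validity as one uniform test and localize the minimality check. We then construct
$$\Pi'=\Pi'_{\mathit{facts}}\cup\Pi'_{\mathit{guess}}\cup\Pi'_{\mathit{probe}}\cup\Pi'_{\mathit{eval}}\cup\Pi'_{\mathit{min}}.$$

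**Witness Tables.** For distinct $X,Y\subseteq\mathcal A$, write $X\prec Y$ if the first atom on which they differ belongs to $Y$. This is a linear order, and it has a circuit of size $O(m)$. A *table* $W$ has a row $W_c\subseteq\mathcal A$ for each context $c$. The pair $(\Phi,W)$ *passes the probe* $(c,X)$, where $c\in\mathcal C$ and $X\subseteq\mathcal A$, if the following conditions hold.

- **(T1)** If $c\notin\Phi^\star$, then $W_c=\emptyset$. If $c\in\Phi^\star$, then $W_c$ hits $c$, $\mathit{red}(\Phi,W_c,W_c)$ holds, and $\mathit{less}(\Phi,W_c,X)$ fails.
- **(T2)** If $X$ hits $c$, and $c\notin\Phi^\star$ or $X\prec W_c$, then $X\notin AS(\Pi^\Phi)$.

**Lemma 4.** If $\Phi$ is valid, there is exactly one table $W$ such that $(\Phi,W)$ passes all probes. Otherwise there is none.

*Proof.* Fix $c$ and let $X$ range over all sets. For $c\in\Phi^\star$, (T1) says that $W_c$ is an answer set hitting $c$, and (T2) says that it is the $\prec$-least one. For $c\notin\Phi^\star$, (T1) fixes $W_c$, and (T2) says that no answer set hits $c$. So exactly one row passes if the equivalence defining validity holds for $c$, and no row passes otherwise. ∎

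In Example 2, the table for $\emptyset$ has $W_\star=\{a_2\}$ and $W_\xi=\emptyset$. The table for $\{\xi\}$ has $W_\star=W_\xi=\{a_2,a_3\}$.

**Local Minimality.** Consider the digraph on $\mathcal A\cup\mathcal R$ with arcs $h\to r$ for $h\in H(r)$ and $r\to p$ for $p\in B^+(r)$. A *component* is a maximal set of mutually reachable atoms. A *pair* $(r,S)$ consists of a rule and a component with $H(r)\cap S\neq\emptyset$.

Given $\Phi$ and $X$, the pair is *live* if $X$ satisfies the body of $r^\Phi$ and $H(r)\cap X\subseteq S$. A set $Y$ *respects* the pair if
$$(r,S)\text{ is live and }B^+_\Phi(r)\cap S\subseteq Y\quad\Longrightarrow\quad H(r)\cap S\cap Y\ne\emptyset .$$
The component $S$ is *shrinkable* if some $Y\subsetneq X\cap S$ respects all pairs $(r,S)$. The next lemma is the componentwise stability test of Leone et al. (1997), stated for a graph that does not depend on $\Phi$.

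**Lemma 5.** Let $X$ be a model of $\Pi^\Phi$. Then $X$ respects all pairs, and $X\in AS(\Pi^\Phi)$ iff no component is shrinkable.

*Proof.* For a live pair, $H(r)\cap X$ is a nonempty subset of $S$. This gives the first claim.

Let $Y$ show that $S$ is shrinkable, and put $N=(X\setminus S)\cup Y\subsetneq X$. Take a rule $H(r)\gets B^+_\Phi(r)$ of $(\Pi^\Phi)^X$ whose body lies in $N$. Then $H(r)$ meets $X$. If it meets $X\setminus S$, it meets $N$. Otherwise $(r,S)$ is a live pair, and $H(r)$ meets $Y$. So $N$ is a model of the reduct, and $X$ is not an answer set.

Conversely, let $N\subsetneq X$ be a model of the reduct. Among the components that meet $X\setminus N$, choose a component $S$ from which no other one is reachable. Put $Y=N\cap S\subsetneq X\cap S$. Suppose that $(r,S)$ is live and $B^+_\Phi(r)\cap S\subseteq Y$. The remaining atoms of $B^+_\Phi(r)$ lie in $X$ and in other components reachable from $S$, so they lie in $N$. Hence $N$ contains some $h\in H(r)$. Since the pair is live, $h\in S$, and so $h\in Y$. Thus $S$ is shrinkable. ∎

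**The Set of Facts $\Pi'_{\mathit{facts}}$.** Our constants are the contexts and $0,1,\kappa_1,\kappa_2,\kappa_3$. For $c\in\mathcal C$, $b\in\{0,1\}$ and $j\in\{1,2,3\}$ we have the facts
$$\mathit{ctx}(c),\quad g_\star(1),\quad \mathit{bool}(b),\quad \mathit{pick}(\kappa_j),\quad \mathit{opt}_{j,b}(\kappa_j),\quad \mathit{opt}_{j,b}(1-b).$$
The value $1-b$ is computed during the translation. We add $\mathit{neq}(s,t)$ for all distinct $s,t\in\{0,1,\kappa_1,\kappa_2,\kappa_3\}$.

**Shorthands.** We turn a CNF $\Gamma$ into a rule body $\langle\Gamma\rangle$. First split long clauses into chains of three-literal clauses with fresh linking variables, and pad short clauses by repeating a literal. For every propositional variable $y$, the body contains $\mathit{bool}(V_y)$. Now take a clause whose $j$-th literal is true iff its variable $y_j$ has value $b_j$. It contributes, with fresh variables $K,Q_1,Q_2,Q_3$,
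$$\mathit{pick}(K),\quad \mathit{opt}_{j,b_j}(Q_j),\ \mathit{neq}(K,Q_j),\ \mathit{neq}(Q_j,V_{y_j})\qquad(j=1,2,3).$$
If $K=\kappa_j$, these atoms force $Q_j=1-b_j$ and hence $V_{y_j}=b_j$. Conversely, if $V_{y_j}=b_j$, they are satisfied by $K=\kappa_j$, $Q_j=1-b_j$ and $Q_i=\kappa_i$ for $i\ne j$. So an assignment to the variables $V_y$ extends to one satisfying $\langle\Gamma\rangle$ iff it satisfies $\Gamma$.

For a circuit $F$, we write $\langle F\rangle$ for the body obtained from the clauses that define its gates and assert its output. An assignment to the variables of the inputs extends to one satisfying $\langle F\rangle$ iff $F$ accepts it. Both kinds of bodies have linear size.

**Sub-Program $\Pi'_{\mathit{guess}}$.** For $\xi\in E$ and $a\in\mathcal A$, this part contains
$$g_\xi(0)\vee g_\xi(1),\qquad \mathit{tab}^0_a(C)\vee\mathit{tab}^1_a(C)\gets\mathit{ctx}(C).$$
It chooses $\Phi=\{\xi\mid g_\xi(1)\}$ and the table with rows $W_c=\{a\mid \mathit{tab}^1_a(c)\}$.

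**Sub-Program $\Pi'_{\mathit{probe}}$.** A probe $(c,X)$ is chosen by the disjunctive facts
$$\bigvee_{c\in\mathcal C}\mathit{sel}(c),\qquad x_a(0)\vee x_a(1)\quad(a\in\mathcal A).$$
We add $u\gets\mathit{sat}$ for every atom $u$ of these facts, and the constraint $\bot\gets\neg\mathit{sat}$.

**Sub-Program $\Pi'_{\mathit{eval}}$.** The atom $s(b)$ will mean that the signal $s$ has value $b$. For all $a$, $c$ and $b$, the rules
$$\mathit{row}_a(b)\gets\mathit{sel}(C),\mathit{tab}^b_a(C),\qquad \alpha(b)\gets\mathit{sel}(c),g_c(b)$$
fetch the selected row and the truth value $\alpha$ of $c\in\Phi^\star$. The signals $\beta$ and $\gamma$ tell whether $W_c$ and $X$, respectively, hit $c$. For $c\in E$ they are defined by
$$\beta(b')\gets\mathit{sel}(c),\mathit{row}_a(b),\qquad \gamma(b')\gets\mathit{sel}(c),x_a(b),$$
where $b'=1-b$ if $c=\mathbf{not}\,a$, and $b'=b$ if $c=\mathbf{not}\,\neg a$. We add $\beta(1)\gets\mathit{sel}(\star)$ and $\gamma(1)\gets\mathit{sel}(\star)$.

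One circuit with inputs $g_\xi,\mathit{row}_a,x_a,\alpha,\beta,\gamma$ computes the following signals:

- $\mathit{ok}$, the truth value of (T1);
- $\mathit{threat}=\gamma\wedge(\neg\alpha\vee X\prec W_c)\wedge\mathit{red}(\Phi,X,X)$;
- $\mathit{live}_{r,S}$, which tells whether the pair $(r,S)$ is live;
- $\mathit{in}_{r,p}$ for $p\in B^+(r)$, which tells whether $p\in B^+_\Phi(r)$.

Constant signals become facts. A NAND gate $s$ with inputs $s_1,s_2$ becomes
$$s(0)\gets s_1(1),s_2(1),\qquad s(1)\gets s_1(0),\qquad s(1)\gets s_2(0).$$
The sub-program ends with two *acceptance rules*:
$$\mathit{sat}\gets\mathit{ok}(1),\mathit{threat}(0),\qquad \mathit{sat}\gets\mathit{ok}(1),\mathit{smaller}.$$

**Sub-Program $\Pi'_{\mathit{min}}$.** Let $D=\{d_1,\dots,d_t\}$ be a nonempty union of components. The CNF $\Gamma_D$ has the unit clauses $\neg s_0$ and $s_t$. For $1\le i\le t$ it has
$$\neg y_{d_i}\vee x_{d_i},\qquad \neg s_i\vee s_{i-1}\vee x_{d_i},\qquad \neg s_i\vee s_{i-1}\vee\neg y_{d_i}.\tag{1}$$
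For every pair $(r,S)$ with $S\subseteq D$ it has
$$\neg\mathit{live}_{r,S}\vee\bigvee_{h\in H(r)\cap S}y_h\vee\bigvee_{p\in B^+(r)\cap S}f_{r,p},\qquad \neg f_{r,p}\vee\mathit{in}_{r,p},\qquad\neg f_{r,p}\vee\neg y_p,\tag{2}$$
where the last two clauses are taken for each $p\in B^+(r)\cap S$. Every occurrence of a signal $x_a$, $\mathit{live}_{r,S}$ or $\mathit{in}_{r,p}$ counts as a separate variable, called a *parameter*.

Give the parameters the values of their signals, and let $Y=\{a\mid y_a=1\}$. The sequence $s_0,\dots,s_t$ must rise from $0$ to $1$, and it can rise only at an atom of $X\setminus Y$. So the unit clauses and (1) can be satisfied iff $Y\subsetneq X\cap D$. The clauses (2) can be satisfied iff $Y$ respects $(r,S)$, which depends only on $Y\cap S$. Together with the first claim of Lemma 5, this gives:

> (∗) If $X$ is a model of $\Pi^\Phi$, then $\Gamma_D$ is satisfiable under these parameter values iff $D$ contains a shrinkable component.

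The sub-program consists of the single *long rule*
$$\mathit{smaller}\gets\langle\Gamma_{\mathcal A}\rangle,\ \bigwedge_{\pi}s_\pi(V_\pi),$$
where $\pi$ ranges over the parameters and $s_\pi$ is the signal of $\pi$. This finishes the construction.

**Theorem 6.** The map $J\mapsto\{\xi\in E\mid g_\xi(1)\in J\}$ is a bijection from $AS(\Pi')$ onto the valid guesses of $\Pi$.

*Proof.* The predicate $\mathit{ctx}$ is defined by facts alone, so we may evaluate it while grounding. The result has the form required by Lemma 3. The choices for $P_\exists$ are the pairs $(\Phi,W)$, and the choices for $P_\forall$ are the probes $(c,X)$.

Fix both choices and consider the least model of the definite rules. By induction over the circuit, it contains exactly one atom $s(b)$ for each signal $s$, and $b$ is the value of $s$.

If $\mathit{threat}=0$, then the premise of (T2) fails or $X$ is not a model, so (T2) holds. If $\mathit{threat}=1$, then the premise holds and $X$ is a model. By (∗) and Lemma 5, $\mathit{smaller}$ is then derived iff $X\notin AS(\Pi^\Phi)$, that is, iff (T2) holds.

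Hence $\mathit{sat}$ is derived iff $(\Phi,W)$ passes the probe. Lemmas 3 and 4 complete the proof. ∎

**Theorem 7.** The program $\Pi'$ is plain and is computable in time $O(n)$. Every predicate has arity at most one, except for $\mathit{neq}$, which consists of twenty fixed facts. Only the long rule has more than one variable.

*Proof.* Components are computable in linear time. So is the grouping of the atoms of every rule by component, using bucket sort.

The signals $\mathit{ok}$, $\mathit{threat}$ and $\mathit{in}_{r,p}$ need $O(n)$ gates in total. For the signals $\mathit{live}_{r,S}$ of one rule $r$, evaluate its body once. Then compute, for each group of head atoms, whether the group meets $X$. Prefix and suffix disjunctions of these values tell, for all groups together, whether some other group meets $X$. This takes $O(|r|)$ gates.

Each atom of a rule $r$ belongs to at most one pair $(r,S)$, so $\Gamma_{\mathcal A}$ has size $O(n)$. The remaining rules have total size $O(e+m)$. The syntactic claims can be read off the construction. ∎

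### 3.2 Grounding the Reduction

A short program can still have a large grounding, so we now bound the latter. The *local graph* $L_\Pi$ has vertex set $\mathcal A$ and a clique on $(H(r)\cup B^+(r))\cap S$ for every pair $(r,S)$. It is a subgraph of the primal graph of $\Pi$.

Bichler et al. (2020, Section 3.2) observed that a strict-subset test should follow a tree decomposition. In our construction it is enough to number the atoms suitably.

**Proposition 8.** Given a tree decomposition of $L_\Pi[D]$ of width $k$, one can number the atoms of $D$ and construct tree decompositions of width $k+O(1)$ for the primal graph of $\Gamma_D$, with long clauses split, and for the rule graph of $\langle\Gamma_D\rangle$.

*Proof.* Replace each atom $a$ in the bags by $y_a$, and attach a new leaf $\{y_a\}$ to a bag containing it. Make the tree rooted and binary by duplicating bags. Number the atoms by the left-to-right order of the new leaves.

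For $1\le i<t$, insert $s_i$ into all bags on the path from leaf $i$ to leaf $i+1$. Insert $s_0$ into the first new leaf and $s_t$ into the last. The new leaves below any node form an interval, so each tree edge lies on at most two of the paths. Every bag therefore gains $O(1)$ variables. After adding the parameters of the $i$-th instance of (1) to leaf $i$, all clauses (1) are covered.

The $y$-variables of a pair $(r,S)$ lie in a common bag. Attach to it a path with one node for each piece of the long clause in (2). The bag of this node holds the $y$-variables of the pair, the variables of the piece, and the parameter $\mathit{in}_{r,p}$ for each $f_{r,p}$ in the piece. This covers (2).

For the rule graph, attach to a bag covering each clause a further bag with the variables of that clause and $K,Q_1,Q_2,Q_3$. ∎

Rule decomposition (Morak and Woltran 2012; Bichler et al. 2016) replaces the long rule by one rule per bag. Only five constants can be bound to its variables. The other non-ground rules of $\Pi'$ have total size $O(m)$, and each has $e+1$ relevant instances. With the numbering of Proposition 8, the decomposed program thus has ground size $O(em)+2^{O(k)}n$.

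A direct construction confines the exponent further. Call a component *disjunctive* if it contains two head atoms of one rule, that is, if it has a head cycle. From now on, $D$ is the union of the disjunctive components, and $L_\Pi[D]$ is the *core* of $\Pi$. An ELP is *head-cycle-free* if its core is empty. This includes all ELPs without disjunction, whatever their primal graph.

Outside the core, every pair $(r,S)$ has a single head atom $h\in S$. For each $p\in B^+(r)\cap S$ we introduce an input $z_{r,p}$, regarded as an arc from $p$ to $h$. An assignment to these inputs is then a set $Z$ of arcs.

**Lemma 9.** Given a tree decomposition of the core of width $w$, one can construct a circuit $\mathit{Stab}$ of size $O(2^wn)$ such that $X\in AS(\Pi^\Phi)$ iff $\mathit{Stab}(\Phi,X,Z)=1$ for some acyclic $Z$.

*Proof.* The circuit checks three conditions:

1. $X$ is a model of $\Pi^\Phi$.
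2. Every $h\in X\setminus D$ is the head atom of a live pair $(r,S)$ with $h\in S$ and $z_{r,p}=1$ for all $p\in B^+_\Phi(r)\cap S$.
3. $D$ is empty, or $\Gamma_D$ is unsatisfiable under its parameter values.

Assume the first condition. For a component $S$ outside $D$, the live pairs form definite rules $h\gets B^+_\Phi(r)\cap S$ over $X\cap S$. The component is not shrinkable iff these rules derive all of $X\cap S$. If they do, select for each atom a rule that first derives it. The arcs of the selected rules are acyclic and satisfy condition 2 on $S$. Conversely, if condition 2 holds for an acyclic $Z$, then induction along a topological order shows that all of $X\cap S$ is derived.

By (∗), condition 3 says that no component inside $D$ is shrinkable. Correctness follows from Lemma 5.

Conditions 1 and 2 need $O(n)$ gates. For condition 3 we use variable elimination (Dechter 1999). Represent each clause of the split formula by its truth table. Represent each parameter by a two-entry table, computed by the circuit, that admits only the value of its signal. Eliminate the variables bottom-up along the decomposition of Proposition 8. To eliminate a variable, conjoin all tables that mention it and take the disjunction over its two values.

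Every step involves only $w+O(1)$ variables. There are $O(n)$ initial and intermediate tables, and each enters one conjunction at a cost of $O(2^w)$ gates. The conjunction of the final, variable-free tables tells whether $\Gamma_D$ is satisfiable. ∎

**Theorem 10.** Given an ELP and a tree decomposition of its core of width $w$, one can construct a ground program of size
$$O(em+2^wn+n\log n)$$
whose answer sets are in bijection with the valid guesses, by the map of Theorem 6. The construction time exceeds this bound by at most a factor polynomial in $w$.

*Proof.* Extend $\mathit{Stab}$ by inputs that give each atom a rank of $\lceil\log_2(m+1)\rceil$ bits. Let the new output $\mathit{st}$ be true iff $\mathit{Stab}$ accepts and ranks strictly increase along all arcs of $Z$. This adds $O(n\log n)$ gates. By Lemma 9, $X\notin AS(\Pi^\Phi)$ iff $\mathit{st}=0$ for all $Z$ and all ranks.

In $\Pi'$, replace the long rule by the gate rules of this circuit, and replace $\mathit{smaller}$ by $\mathit{st}(0)$. For each input $s$ that encodes $Z$ or a rank, add $s(0)\vee s(1)$ and its saturation rules to $\Pi'_{\mathit{probe}}$. Finally, instantiate $C$ with all contexts.

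Fix $(\Phi,W)$ and $(c,X)$. The atom $\mathit{sat}$ is derived for all values of the new inputs iff $\mathit{ok}=1$ and, in addition, $\mathit{threat}=0$ or $X\notin AS(\Pi^\Phi)$. This holds iff the probe is passed, so Lemmas 3 and 4 apply again.

Instantiating $C$ contributes size $O((e+1)m)$, and the rest has size $O(2^wn+n\log n)$. The extra factor in the running time pays for indexing the tables of Lemma 9. ∎

### 3.3 Discussion and Related Work

**Enumeration and Counting.** Bichler et al. (2020) enumerate candidate world views by projecting and grouping answer sets. With Theorems 6 and 10, the valid guesses can be enumerated or counted without projection. Such counts are the basis of quantitative reasoning on ELPs (Besin et al. 2021; Eiter et al. 2024).

**Origin of the Techniques.** Using a long rule as an existential quantifier under saturation is due to Eiter et al. (2007) and was developed by Bichler et al. (2016). Keeping one witness per literal appears in manifold programs (Faber and Woltran 2009) and in Bichler et al. (2020), and both copy the program for each witness. Making witnesses unique by taking the least one is a standard device of counting complexity. Our clause gadget is an ordinary list-colouring gadget.

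Lemma 9 assembles known tools: componentwise stability checking, variable elimination, and rankings for head-cycle-free programs (Ben-Eliyahu and Dechter 1994). Binary ranks follow Janhunen (2006), and guessing a derivation order under saturation follows Eiter and Polleres (2006). Fichte and Szeider (2013) also confine the cost of the minimality check to a structural parameter, in a translation from ASP to SAT.

**Comparison to Related Work.** The existence of some polynomial-time, consistency-preserving translation follows from $\Sigma^P_3$-completeness. What we add to Bichler et al. (2020) is the linear size, the lower arity, the bijection, the additive grounding bounds and the treatment of maximality.

Faber and Morak (2023) translate ELPs into ASP with quantifiers, a richer target language. The solvers of Son et al. (2017), Cabalar et al. (2020) and Fandinno and Lillo (2025) generate guesses and test them by further solver calls. Hecher et al. (2020) and Fandinno and Hecher (2023) study the time needed to solve ELPs in terms of treewidth. Theorem 10 bounds the size of a translation instead, and it restricts only the core.

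## 4 Application: Subset-Maximal World Views

To enforce maximality, we let the universal part propose a rival guess $\Psi$ together with a table $W'$. The program must then refute every proposal.

One version of the construction uses a body element $\#\mathit{count}\{0:B\}=0$, where the conjunction $B$ mentions only the fixed predicates $\mathit{bool}$, $\mathit{pick}$, $\mathit{opt}_{j,b}$ and $\mathit{neq}$. Variables that occur only in $B$ are local. As in the ASP-Core-2 standard (Calimeri et al. 2020), the element is true iff no assignment to the local variables satisfies $B$. Each of its ground instances is therefore decided by the facts alone.

**Sub-Program $\Pi'_{\mathit{rival}}$.** Start from $\Pi'$ and change the head of both acceptance rules to a new atom $\mathit{cand}$. Add the fact $g'(\star,1)$, the rule $\mathit{sat}\gets\mathit{cand},\mathit{fail}$, and, for $\xi\in E$, $a\in\mathcal A$ and $b\in\{0,1\}$,
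$$g'(\xi,0)\vee g'(\xi,1),\qquad \mathit{tab}'_a(C,0)\vee\mathit{tab}'_a(C,1)\gets\mathit{ctx}(C),$$
$$g'(\xi,b)\gets\mathit{sat},\qquad \mathit{tab}'_a(C,b)\gets\mathit{sat},\mathit{ctx}(C).$$

**Sub-Program $\Pi'_{\mathit{fail}}$.** In the bodies below, the variables $V_\xi$, $V'_\xi$ and $V_a$ stand for the circuit inputs that encode $\Phi$, $\Psi$ and $X$. All other variables of different shorthands $\langle\cdot\rangle$ are distinct. Put
$$[\Phi]=\bigwedge_{\xi\in E}g_\xi(V_\xi),\qquad[\Psi]=\bigwedge_{\xi\in E}g'(\xi,V'_\xi).$$
Let $\mathit{out}(\Psi,X)$ state that $X$ hits some element of $E\setminus\Psi$. The rules are
$$\mathit{fail}\gets[\Phi],[\Psi],\langle\neg(\Phi\subsetneq\Psi)\rangle,\tag{3}$$
$$\mathit{fail}\gets g'(\xi,1),\mathit{tab}'_a(\xi,b),\tag{4}$$
$$\mathit{fail}\gets[\Psi],g'(C,1),\bigwedge_{a\in\mathcal A}\mathit{tab}'_a(C,V_a),\langle\neg\mathit{red}(\Psi,X,X)\vee\mathit{less}(\Psi,X,Y)\rangle,\tag{5}$$
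$$\mathit{fail}\gets[\Psi],\langle\mathit{red}(\Psi,X,X)\wedge\mathit{out}(\Psi,X)\rangle,\#\mathit{count}\{0:\langle\mathit{less}(\Psi,X,Y)\rangle\}=0.\tag{6}$$
Rule (4) is included for each $\xi\in E$, with $b=1$ if $\xi=\mathbf{not}\,a$ and $b=0$ if $\xi=\mathbf{not}\,\neg a$. In rule (6), the variables for $\Psi$ and $X$ are global, and those for $Y$ are local.

**Avoiding the Aggregate.** Given a tree decomposition of the core, we can replace (6) by a plain rule. Take new constants $q_1,\dots,q_{m+1}$ and the fact $\mathit{mode}(q_{m+1},0)$. For $1\le i\le m$, add
$$\mathit{mode}(q_i,1),\quad \mathit{same}(q_i,q_i),\quad \mathit{same}(q_{m+1},q_i),\quad \mathit{below}(q_i,q_{i+1}).$$
Add one rule that makes $\mathit{below}$ transitive. The replacement for (6) is
$$\mathit{fail}\gets[\Psi],\langle\mathit{Stab}(\Psi,X,Z)\wedge\mathit{out}(\Psi,X)\rangle,\bigwedge_{z:\,p\to h}\big(\mathit{mode}(T_z,V_z),\mathit{below}(R_p,T_z),\mathit{same}(T_z,R_h)\big),\tag{7}$$
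where $z$ ranges over the arc inputs of $\mathit{Stab}$.

If $V_z=0$, then $T_z=q_{m+1}$, and $R_p,R_h$ may be any of $q_1,\dots,q_m$. If $V_z=1$, then $T_z=R_h$, and $R_p$ must precede $R_h$. The last conjunction can thus be satisfied iff $Z$ is acyclic.

**Theorem 11.** An ELP of size $n$ can be translated into a program of arity two whose answer sets are in bijection with its world views, in either of the following ways.

(a) In time $O(n)$, into a program that is plain except for one aggregate over fixed facts.

(b) Given a tree decomposition of the core of width $w$, into a plain program of size $O(2^wn)$. The time exceeds this bound by at most a factor polynomial in $w$. For head-cycle-free ELPs, both size and time are linear.

*Proof.* After evaluating $\mathit{ctx}$ and the aggregate, the ground program has the form required by Lemma 3. A universal choice now consists of a probe and a proposal $(\Psi,W')$. The derivation of $\mathit{cand}$ does not depend on the proposal, and that of $\mathit{fail}$ depends neither on the probe nor on $W$. By the proof of Theorem 6, the answer sets are therefore in bijection with the valid guesses $\Phi$ for which every proposal derives $\mathit{fail}$.

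Fix $\Phi$ and $\Psi$. Rule (3) fires iff $\Psi$ does not properly contain $\Phi$.

A rule (4) fires iff some row $W'_c$ with $c\in\Psi$ does not hit $c$. Rule (5) fires iff some row $W'_c$ with $c\in\Psi^\star$ is not an answer set of $\Pi^\Psi$. The rows are chosen independently. So every table $W'$ triggers (4) or (5) iff some $c\in\Psi^\star$ is hit by no answer set of $\Pi^\Psi$.

Rule (6) fires iff some answer set of $\Pi^\Psi$ hits an element of $E\setminus\Psi$. By Lemma 9, the same is true of rule (7).

Rules (3), (6) and (7) do not depend on $W'$. Hence $\mathit{fail}$ is derived for all $W'$ iff $\Psi$ is not a valid guess properly containing $\Phi$. This holds for all $\Psi$ iff $\Phi$ is maximal.

Each of the rules (3), (5) and (6) has size $O(n)$, and rule (7) has size $O(2^wn)$. All other additions have size $O(e+m)$. ∎

**Queries.** To query a literal $\ell$, add a further context that is hit by the sets falsifying $\ell$. Give it a guess bit and a row of $W$, but use the bit neither in $\Pi^\Phi$ nor in the maximality test. The proof of Lemma 4 shows that this bit and this row are uniquely determined. The bit is $0$ iff $\ell$ holds throughout the world view. Adding one constraint then decides, in a single call, whether some world view entails $\ell$.

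## 5 Limits of Single-Shot Translations

Our lower bounds use a variant of the QBF encodings of Eiter and Gottlob (1995) and Shen and Eiter (2016). It needs only one atom for each innermost variable. Let $\Theta=\exists\mathbf x\,\forall\mathbf y\,\exists\mathbf z\,\varphi$, with $\varphi$ in CNF. For all $x\in\mathbf x$, $y\in\mathbf y$ and $z\in\mathbf z$, the ELP $\Pi_\Theta$ contains
$$x\gets\mathbf{not}\,\neg x,\qquad s\gets\mathbf{not}\,\neg s,\qquad\bot\gets x,\neg s,\qquad y\vee\bar y,$$
$$z\gets u,\qquad v\gets\mathbf{not}\,\neg u,\qquad\bot\gets\neg\,\mathbf{not}\,v.$$
It also contains one *clause rule* for each clause of $\varphi$. The head consists of $u$ and the $\mathbf z$-variables that occur positively in the clause. The body consists of $s$ and the complements of all other literals of the clause.

**Lemma 12.** The valid guesses of $\Pi_\Theta$ are $\Phi_0=\{\mathbf{not}\,v\}$ and the guesses
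$$\Phi_0\cup\{\mathbf{not}\,\neg s\}\cup\{\mathbf{not}\,\neg x\mid x\in I\}$$
for those $I\subseteq\mathbf x$ that satisfy $\forall\mathbf y\,\exists\mathbf z\,\varphi$. The core of $\Pi_\Theta$ has at most $|\mathbf z|+1$ atoms.

*Proof.* Suppose that a valid guess omits $\mathbf{not}\,v$. Then $v$ is true in all answer sets, of which there is at least one. But the last constraint becomes $\bot\gets v$, a contradiction. So every valid guess contains $\mathbf{not}\,v$, and that constraint is vacuous. A valid guess cannot contain $\mathbf{not}\,\neg u$, since $v$ would then be a fact.

Consider a guess that meets these two requirements. In each answer set, an atom $p\in\mathbf x\cup\{s\}$ is true iff $\mathbf{not}\,\neg p$ is guessed, and $v$ is true iff $u$ is. The guess is therefore valid iff an answer set exists and none contains $u$.

If $s$ is false, no clause rule applies, and an answer set exists iff no $x$ is true. This gives $\Phi_0$.

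If $s$ is true, fix an assignment to $\mathbf y$. By splitting (Lifschitz and Turner 1994), the answer sets with this assignment correspond to the minimal models of the remaining positive rules over $\mathbf z\cup\{u\}$. The models of these rules are $\mathbf z\cup\{u\}$ and those subsets of $\mathbf z$ that satisfy $\varphi$. So a minimal model always exists, and one contains $u$ iff no subset of $\mathbf z$ satisfies $\varphi$. This gives the other guesses.

Finally, every atom outside $\mathbf z\cup\{u\}$ forms a component of its own. ∎

We say that a translation *represents world views* if it designates an atom for each epistemic literal such that the guesses displayed by its answer sets are exactly the maximal valid ones. No bijection is required.

**Theorem 13.**

(a) Unless $\Sigma^P_2=\Sigma^P_3$, no polynomial-time translation of ELPs into plain programs of arity at most one preserves consistency.

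(b) Unless $\Sigma^P_3=\Pi^P_3$, no polynomial-time translation of ELPs into plain programs of bounded arity represents world views.

*Proof.* (a) Let $P$ be a plain program of arity at most one. It has polynomially many ground atoms. A ground instance of a rule shows that $N$ is not a model of $P^M$ iff its positive body lies in $N$, its negated atoms lie outside $M$, and its head lies outside $N$. This is a conjunction of conditions that each involve at most one variable. The variables can thus be instantiated independently, and such an instance can be found in polynomial time. Consistency of $P$ is therefore in $\Sigma^P_2$, whereas consistency of ELPs is $\Sigma^P_3$-hard.

(b) By Lemma 12, $\Phi_0$ is maximal iff $\Theta$ is false. Translate $\Pi_\Theta$ and add a constraint that forbids the atom designated for $\mathbf{not}\,\neg s$. The result is consistent iff $\Theta$ is false. This reduces a $\Pi^P_3$-complete problem to a problem in $\Sigma^P_3$. ∎

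We turn to the two main terms of Theorem 10. Consider a sentence $\forall\mathbf y\,\exists\mathbf z\,\varphi$ with $\varphi$ in CNF and $|\mathbf y|=|\mathbf z|=N\le|\varphi|$. Expanding the universal block turns it, in time $2^N|\varphi|^{O(1)}$, into a ground program that is consistent iff the sentence is true. An *expansion speed-up* is an algorithm that produces such a program in time $2^{(1-\delta)N}|\varphi|^{O(1)}$ for some fixed $\delta>0$. We know of no such algorithm. Its non-existence is not a standard hypothesis, so we state the result as a reduction.

**Theorem 14.** Let $0<\varepsilon<1$. An expansion speed-up exists if ELPs can be translated into ground programs, preserving consistency, within either of the following bounds:

(a) time $O(n^{2-\varepsilon})$ on head-cycle-free ELPs;

(b) time $2^{(1-\varepsilon)w}n^{O(1)}$, given a tree decomposition of the core of width $w$.

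*Proof.* (a) Split $\mathbf y$ into parts $\mathbf y'$ and $\mathbf y''$ with at most $\lceil N/2\rceil$ variables each. Build an ELP with the following rules:

- $y\vee\bar y$ for each $y\in\mathbf y'$;
- for each assignment $\tau$ to $\mathbf y''$, the facts $z^\tau\vee\bar z^\tau$ over a fresh copy $\mathbf z^\tau$ of $\mathbf z$, and one constraint enforcing each clause of $\varphi(\mathbf y',\tau,\mathbf z^\tau)$;
- for each assignment $\rho$ to $\mathbf y'$, a rule that derives a fresh atom $p_\rho$ from the literals of $\rho$, and the constraint $\bot\gets\neg\,\mathbf{not}\,\neg p_\rho$.

As in Lemma 12, the last constraints force every epistemic literal into any valid guess, and they are then vacuous. This guess is valid iff every $\rho$ occurs in some answer set. That is the case iff a suitable $\mathbf z^\tau$ exists for all $\rho$ and $\tau$, that is, iff the sentence is true.

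The ELP is head-cycle-free and has size $2^{N/2}|\varphi|^{O(1)}$. Translating it gives a speed-up with $\delta=\varepsilon/2$.

(b) Take $\Pi_\Theta$ with $\mathbf x$ empty and add $\bot\gets\neg s$, which excludes $\Phi_0$. By Lemma 12, the result is consistent iff the sentence is true. Its size is $O(|\varphi|)$, and a single bag decomposes its core with width at most $N$. Translating it gives a speed-up with $\delta=\varepsilon$. ∎

For comparison, Theorem 10 achieves time $O(n^2)$ in case (a) and $2^wn^{O(1)}$ in case (b). If there is no expansion speed-up, both the exponent two and the base two are optimal.

## 6 Conclusions

Single-shot solving of ground ELPs needs neither a copy of the program for each epistemic literal nor redundant answer sets. Linear size suffices with unary predicates and inequality, and the exponential part of the grounding can be confined to the components with head cycles. Subset-maximal world views can also be obtained in one call. This takes linear size with one aggregate, or size $O(2^wn)$ in plain ASP.

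The translations have not been implemented, and we make no claim about running times in practice. We have also not bounded the grounding of the programs in Section 4. It remains open whether the obstacles of Theorem 14 can be based on a standard complexity assumption.

## References

- Ben-Eliyahu, R. and Dechter, R. 1994. Propositional semantics for disjunctive logic programs. *Ann. Math. Artif. Intell.* 12.
- Besin, V., Hecher, M., and Woltran, S. 2021. Utilizing treewidth for quantitative reasoning on epistemic logic programs. *TPLP* 21.
- Bichler, M., Morak, M., and Woltran, S. 2016. The power of non-ground rules in answer set programming. *TPLP* 16.
- Bichler, M., Morak, M., and Woltran, S. 2020. selp: A single-shot epistemic logic program solver. *TPLP* 20. arXiv:2001.01089.
- Cabalar, P., Fandinno, J., Garea, J., Romero, J., and Schaub, T. 2020. eclingo: A solver for epistemic logic programs. *TPLP* 20.
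- Calimeri, F. et al. 2020. ASP-Core-2 input language format. *TPLP* 20.
- Dechter, R. 1999. Bucket elimination: A unifying framework for reasoning. *Artif. Intell.* 113.
- Eiter, T., Faber, W., Fink, M., and Woltran, S. 2007. Complexity results for answer set programming with bounded predicate arities and implications. *Ann. Math. Artif. Intell.* 51.
- Eiter, T., Fichte, J. K., Hecher, M., and Woltran, S. 2024. Epistemic logic programs: Non-ground and counting complexity. In *Proc. IJCAI*.
- Eiter, T. and Gottlob, G. 1995. On the computational cost of disjunctive logic programming: Propositional case. *Ann. Math. Artif. Intell.* 15.
- Eiter, T. and Polleres, A. 2006. Towards automated integration of guess and check programs in answer set programming: A meta-interpreter and applications. *TPLP* 6.
- Faber, W. and Morak, M. 2023. Evaluating epistemic logic programs via answer set programming with quantifiers. In *Proc. AAAI*.
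- Faber, W. and Woltran, S. 2009. Manifold answer-set programs for meta-reasoning. In *Proc. LPNMR*.
- Fandinno, J. and Hecher, M. 2023. Treewidth-aware complexity for evaluating epistemic logic programs. In *Proc. IJCAI*.
- Fandinno, J. and Lillo, L. 2025. Solving epistemic logic programs using generate-and-test with propagation. In *Proc. AAAI*.
- Fichte, J. K. and Szeider, S. 2013. Backdoors to normality for disjunctive logic programs. arXiv:1301.1391.
- Gelfond, M. 1991. Strong introspection. In *Proc. AAAI*.
- Hecher, M., Morak, M., and Woltran, S. 2020. Structural decompositions of epistemic logic programs. In *Proc. AAAI*.
- Janhunen, T. 2006. Some (in)translatability results for normal logic programs and propositional theories. *J. Appl. Non-Classical Logics* 16.
- Leone, N., Rullo, P., and Scarcello, F. 1997. Disjunctive stable models: Unfounded sets, fixpoint semantics, and computation. *Inf. Comput.* 135.
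- Lifschitz, V. and Turner, H. 1994. Splitting a logic program. In *Proc. ICLP*.
- Morak, M. and Woltran, S. 2012. Preprocessing of complex non-ground rules in answer set programming. In *Technical Communications of ICLP*.
- Shen, Y.-D. and Eiter, T. 2016. Evaluating epistemic negation in answer set programming. *Artif. Intell.* 237.
- Son, T. C., Le, T., Kahl, P., and Leclerc, A. 2017. On computing world views of epistemic logic programs. In *Proc. IJCAI*.
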